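\documentclass[11pt,fleqn]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\bone{\mathbf{1}}
\def\calG{\mathcal{G}}
\def\calH{\mathcal{H}}
\def\calP{\mathcal{P}}
\def\calU{\mathcal{U}}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No finite formula for the asymptotic decay rates of QBD processes in dimension four and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ozawa conjectured a formula for the stationary decay rates of a $d$-dimensional quasi-birth-and-death (QBD) process, in terms of convex sets defined by the convergence parameters of its induced Markov additive processes. We prove that, for every $d\ge4$, no finite formula gives these rates. Here a finite formula is any first-order expression in those sets, the transition probabilities, the exponential function and analytic functions restricted to compact boxes. For $d\ge5$, we construct an open set of geometrically ergodic reflecting random walks with bounded jumps, each of them a QBD process, on which the decay rate has a dense set of corners as one jump probability varies. For $d=4$, we obtain infinitely many corners. For $d=3$, we give a nearest-neighbor walk with rational transition probabilities whose geometric decay ratio is transcendental.

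\smallskip
{\it Keywords}: Quasi-birth-and-death process, reflecting random walk, convergence parameter, asymptotic decay rate, convergence domain, o-minimality
\end{abstract}

\section{Introduction}

We ask whether the tail of the stationary distribution of a multi-dimensional quasi-birth-and-death process (QBD process) can be described in finite terms. Such a process is a Markov chain on $\Z_+^d\times S_0$, with $S_0$ finite. Each level coordinate changes by at most one per step, and the transition law is homogeneous on every face of the orthant. If $\nu$ is the stationary distribution, the decay rate in the first coordinate direction is
\[
\tau=-\lim_{n\to\infty}\frac1n\log\nu_{(n,x_2,\dots,x_d),j}.
\]

Let $D=\{1,\dots,d\}$. For each nonempty $\alpha\subset D$, removing the boundaries of the coordinates in $\alpha$ produces a Markov additive process. Let $\bar\Gamma^\alpha$ be the set of $\theta\in\R^d$ at which its Feynman--Kac operator has convergence parameter at least one. Ozawa \cite{Ozawa16} proved that each $\bar\Gamma^\alpha$ with $1\in\alpha$ gives a bound on $\tau$. In Conjecture 4.1 of that paper he proposed the formula
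\begin{equation}\label{eq:conj}
\tau=\sup\Bigl\{\theta_1;\ \theta\in\bigcap_{\emptyset\ne\alpha\subset D}\bar\Gamma^\alpha\Bigr\}.
\end{equation}

The case $d=2$ gives good reason to look for an answer of this kind. Under irreducibility and drift assumptions, it was solved for random walks in \cite{Borovkov01,Miyazawa09} and for QBD processes in \cite{Ozawa13,Ozawa18,Ozawa22}. Those solutions determine $e^{\tau}$ by finitely many conditions on Perron roots and on minimal solutions of matrix quadratic equations. By the Tarski--Seidenberg theorem, $e^\tau$ is then algebraic for rational data, and it is piecewise analytic along every line in the parameter space. The extension to higher dimensions is a main problem of the survey \cite{Miyazawa11}.

For general $d$, the occupation measure of a walk killed at the boundary does have a finite formula for its decay rates \cite{Ozawa20}. With reflection, convergence parameters give the local rate function for sample path large deviations \cite{Ignatiouk05}. An optimization over paths remains, and spiral paths have to be considered \cite{Foley24,Liang13}. Gamarnik \cite{Gamarnik07} showed that computing stationary large deviation rates is undecidable for general constrained random walks. His proof distinguishes finite from infinite rates, and infinite rates cannot occur when all unit steps have positive probability.

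Our results are as follows. The first three concern reflecting random walks with increments in $\{-1,\dots,10\}^d$, all admissible increments having positive probability. These walks are QBD processes that satisfy the irreducibility assumptions of \cite{Ozawa16}, and the ones we construct are geometrically ergodic.
\begin{itemize}
\item For $d\ge5$, there is an open set of walks on which $\tau$, as a function of one jump probability, has a \emph{dense set of corners}. For each of these walks, the convergence domain of the moment generating function of the first two coordinates has a boundary arc with dense corners (Theorem \ref{th:five}).
\item For $d=4$, there is a line segment of walks on which $\tau$ has infinitely many corners (Theorem \ref{th:four}).
\item In both constructions, all the sets $\bar\Gamma^\alpha$ are defined by inequalities that are analytic in $\theta$ and in the transition probabilities. It follows that, for $d\ge4$, formula (\ref{eq:conj}) is false and \emph{no finite formula in these sets can replace it} (Theorem \ref{th:formula}). The term ``finite formula'' is defined in Subsection \ref{sec:formula}.
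\item For $d=3$, the ratio $e^{-\tau}$ can be transcendental for a nearest-neighbor walk with rational transition probabilities (Theorem \ref{th:three}).
\end{itemize}

In our walks, each of a few faces carries a rare jump that converts one unit of a coordinate into several units of other coordinates. A large state is reached by going repeatedly around a cycle of such conversions. On exponential weights, one turn of the cycle acts as an expanding map of the plane. In dimension five, the cycle offers a choice between two routes. This gives the map a crease, and every preimage of the crease on an invariant curve is a corner.

The use of faces as zero tests goes back to counter machine constructions such as that of \cite{Gamarnik07}. Enlarging a convergence domain step by step through boundary generating functions is the method described in \cite{Miyazawa11}. Our invariant curve is a nonlinear relative of de Rham's corner-cutting curves \cite{deRham56}. A choice between two routes also underlies the counterexample to the finiteness conjecture for the joint spectral radius in \cite{Bousch02}.

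Section \ref{sec:walks} gives general bounds on the stationary distribution. Section \ref{sec:rules} constructs the walks, and Section \ref{sec:rates} determines their decay rates. Section \ref{sec:conclusion} states what is left open.

\medskip
\textit{Notations.} The $i$-th unit vector is $e_i$, and $\bone$ is a vector of $1$'s. For a vector $x$, $\supp x$ is the set of indices of its nonzero entries, and $x(\alpha)$ is its restriction to $\alpha$. Inequalities between vectors, strict or not, hold in every entry. The symbol $\subset$ allows equality. For an irreducible nonnegative matrix $A$, $\cp(A)$ is the common radius of convergence of the entries of $\sum_nz^nA^n$. A \emph{corner} of a function of one variable is a point where both one-sided derivatives exist and differ. The letter $C$ denotes constants that may change from line to line.

\section{Reflecting random walks and their convergence parameters}\label{sec:walks}

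For each $\alpha\subset D$, let $p_\alpha$ be a probability distribution on the vectors $v\in\{-1,0,\dots,10\}^d$ with $v_i\ge0$ for $i\notin\alpha$. The family $p=(p_\alpha)$ defines a walk on $\Z_+^d$ that jumps from $x$ to $x+v$ with probability $p_{\supp x}(v)$. We denote by $\calP_d$ the set of families in which all these probabilities are positive. It is a product of open simplices. In this section we assume only the following.

\begin{condition}\label{cond:a}
\begin{itemize}
\item[(a1)] For every $\alpha$, $p_\alpha(e_i)>0$ for $i\in D$ and $p_\alpha(-e_i)>0$ for $i\in\alpha$.
\item[(a2)] The walk is positive recurrent.
\end{itemize}
\end{condition}

Let $\nu$ be the stationary distribution. By (a1) and stationarity,
\begin{equation}\label{eq:harnack}
|\log\nu(x)-\log\nu(x')|\le C|x-x'|.
\end{equation}
We say that the walk \emph{has decay rate} $\tau$ if, for every $x\in\Z_+^d$,
\[
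\lim_{n\to\infty}\frac1n\log\nu(x+ne_1)=\lim_{n\to\infty}\frac1n\log\sum_{y:\,y_1=n}\nu(y)=-\tau.
\]
Define
\[
N(\theta)=\sum_x\nu(x)e^{\ip\theta x},\qquad N_i(\theta)=\sum_{x:\,x_i=0}\nu(x)e^{\ip\theta x}.
\]

For nonempty $\alpha$, the \emph{$\alpha$-saturated walk} lives on $\Z^\alpha\times\Z_+^{D\setminus\alpha}$ and treats the coordinates in $\alpha$ as positive at all times. Its Feynman--Kac operator is the matrix
\[
[A_\alpha(\theta)]_{y,y'}=\sum_{v:\ y+v(D\setminus\alpha)=y'}p_{\alpha\cup\supp y}(v)\,e^{\ip\theta v},\qquad y,y'\in\Z_+^{D\setminus\alpha}.
\]
We call $p_\beta(v)e^{\ip\theta v}$ the \emph{weight} of a jump, and the weight of a path is the product over its jumps. Changing $\theta$ outside $\alpha$ changes $A_\alpha(\theta)$ by a diagonal similarity.

Let $\Lambda_\alpha(\theta)$ be the total weight of the paths from $y=0$ to their first return to $y=0$, including paths of one step. This function is convex and depends only on $\theta(\alpha)$. By the renewal equation at $y=0$,
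\[
\bar\Gamma^\alpha=\{\theta;\ \cp(A_\alpha(\theta))\ge1\}=\{\theta;\ \Lambda_\alpha(\theta)\le1\}.
\]

\begin{remark}\label{rm:qbd}
Write $x=10q+j$ with $j\in\{0,\dots,9\}^d$. Then $(q,j)$ is a QBD process with level $q$ and phase $j$. By (a1), the truncated matrices that are assumed irreducible in \cite{Ozawa16} are indeed irreducible. Up to a diagonal similarity, the Feynman--Kac operator of this QBD process at $10\theta$ differs from $A_\alpha(\theta)$ only by recording the finitely many residues $j(\alpha)$. The two matrices therefore have the same convergence parameter. Hence the decay rate and the sets $\bar\Gamma^\alpha$ of the QBD process are those of the walk multiplied by $10$, and it suffices to study the walk.
\end{remark}

We call $\theta$ \emph{regular for} $\alpha$ if there is $\tilde\theta$ with $\tilde\theta(\alpha)=\theta(\alpha)$ such that the row sums of $A_\alpha(\tilde\theta)$ at $y\ne0$ have supremum less than one. Every $\theta$ is regular for $D$. The following lemma gives all our upper bounds.

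\begin{lemma}\label{le:upper}
Let $\alpha\ne\emptyset$. Assume that, for every $\beta\supset\alpha$, $\theta$ is regular for $\beta$ and $\Lambda_\beta(\theta)<1$. If $N_i(\theta)<\infty$ for every $i\in\alpha$, then $N(\theta)<\infty$.
\end{lemma}
\begin{proof}
First, we find for each $\beta\supset\alpha$ a positive vector $h$ with $A_\beta(\theta)h<h$. Take $\tilde\theta$ from the definition of regularity. Let $g(y)$ be the total weight at $\tilde\theta$ of the paths from $y$ stopped on reaching $0$, with $g(0)=1$. Then $0\le g\le1$. The vector $A_\beta(\tilde\theta)g$ equals $g$ at $y\neq0$, and it equals $\Lambda_\beta(\theta)<1$ at $y=0$. Hence $g+\varepsilon\bone$ satisfies the strict inequality at $\tilde\theta$ for small $\varepsilon>0$. The diagonal similarity transfers it to $\theta$.

Next, we show by downward induction on $\beta$ that $\|A_\beta(\theta)^n\bone\|_\infty\to0$ geometrically. For $\beta=D$, the matrix is the number $\Lambda_D(\theta)<1$. For a smaller $\beta$, choose $n$ such that $A_{\beta\cup\{m\}}(\theta)^n\bone\le\frac12\bone$ for every $m\notin\beta$, and put $T=A_\beta(\theta)^n$. If $y_m\ge n$, then coordinate $m$ is positive before each of the first $n$ steps, so $[T\bone]_y\le\frac12$. Thus $T\bone\le\frac12\bone$ outside a finite set $Y$.

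Let $H=\max_Yh$ and $h'=\min(h,H)$. Where $h\le H$, we have $Th'\le Th<h'$. At every other point, which lies outside $Y$, we have $Th'\le H/2<h'$. For small $\varepsilon>0$, the vector $h''=h'+\varepsilon\bone$ therefore satisfies $Th''<h''$ on $Y$ and $Th''\le h''-\frac\varepsilon2\bone$ outside $Y$. Since $\varepsilon\le h''\le H+\varepsilon$, we obtain $Th''\le qh''$ for some $q<1$. This completes the induction.

Finally, decompose the stationary walk at its last visit to the set where some coordinate in $\alpha$ vanishes. After leaving this set, it moves as the $\alpha$-saturated walk. Hence
\[
N(\theta)\le\Bigl(1+C\sum_{n\ge0}\|A_\alpha(\theta)^n\bone\|_\infty\Bigr)\sum_{i\in\alpha}N_i(\theta)<\infty.\qedhere
\]
\end{proof}

We turn to lower bounds. A \emph{block} for $(\alpha,\theta)$ is a pair $(n,v)$, with $\supp v\subset\alpha$, such that the $\alpha$-saturated walk moves from $0$ to $v$ in $n$ steps with probability greater than $e^{-\ip\theta v}$. If $\supp x=\alpha$ and every entry of $x(\alpha)$ exceeds $n$, stationarity then gives
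\begin{equation}\label{eq:block}
\nu(x+v)e^{\ip\theta{x+v}}\ge\nu(x)e^{\ip\theta x}.
\end{equation}

\begin{lemma}\label{le:block}
Assume that $\Lambda_\alpha$ is finite near $\theta$ and that $\Lambda_\alpha(\theta)>1$. Then there is a block $(n,v)$ in which $v_i$ has the sign of $\partial_i\Lambda_\alpha(\theta)$ whenever this derivative is nonzero.
\end{lemma}
\begin{proof}
Keep only the first-return paths of length at most $n_0$. For large $n_0$, their total weight $L$ exceeds one, and their mean displacement under the normalized weights has the required signs. Concatenate $k$ such paths. By the law of large numbers, for large $k$ the concatenations whose displacement has the required signs carry weight at least $L^k/2$. They give only $O(k^{d+1})$ pairs $(n,v)$ of length and displacement. Hence one pair carries weight greater than one.
\end{proof}

We call $\theta$ \emph{divergent on} $\alpha$ if there is a nonzero $x\in\R_+^d$ with $\supp x\subset\alpha$ and
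\[
\liminf_{k\to\infty}\frac1k\log\nu(\lfloor kx\rfloor)\ge-\ip\theta x.
\]
This property depends only on $\theta(\alpha)$, and it is preserved when $\theta$ or $\alpha$ is enlarged. It implies $N(\theta')=\infty$ whenever $\theta'(\alpha)>\theta(\alpha)$.

\begin{lemma}\label{le:lower}
Let $(n,v)$ be a block for $(\alpha,\theta)$, and let $i\in\alpha$.
\begin{itemize}
\item[(i)] If $\alpha=\{i\}$ and $\theta_i>0$, then $\theta$ is divergent on $\alpha$.
\item[(ii)] Assume that $|\alpha|\ge2$, $v_i<0$ and $v_j>0$ for $j\in\alpha\setminus\{i\}$. If $\theta$ is divergent on $\alpha$, then it is divergent on $\alpha\setminus\{i\}$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i), we have $v_i>0$ because a probability is at most one. The claim follows by iterating (\ref{eq:block}) and using (\ref{eq:harnack}).

In (ii), let $x$ witness the divergence and put $x'=x+(x_i/|v_i|)v$. This vector is nonnegative, nonzero and supported in $\alpha\setminus\{i\}$. Start from $\lfloor kx\rfloor+(n+1)\sum_{j\in\alpha}e_j$ and apply (\ref{eq:block}) $\lfloor kx_i/|v_i|\rfloor$ times. The final point is within a bounded distance of $kx'$. By (\ref{eq:harnack}), $x'$ also witnesses the divergence.
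\end{proof}

\section{Walks built from conversion rules}\label{sec:rules}

\subsection{Model description}

A \emph{rule} $r$ consists of a jump $v_r$ and a number $c_r$. Its \emph{face} is $\beta_r=\supp v_r$. The coordinate that it decreases is its \emph{source}, and those that it increases are its \emph{targets}. We use two lists of rules.
\[
\begin{array}{c|lr|lr}
 & \text{List I }(d\ge5) & & \text{List II }(d=4) & \\
r & v_r & c_r & v_r & c_r\\ \hline
0 & 3e_1-e_2 & -1 & 5e_1-e_2 & c_0\\
1 & 7e_1+2e_2-e_5 & 0 & 8e_1+2e_2-e_3 & 0\\
2 & 5e_2+3e_5-e_4 & 0 & 8e_2+2e_3-e_4 & 0\\
3 & 2e_4+2e_5-e_3 & 0 & 8e_3+2e_4-e_1 & 0\\
4 & 2e_3+10e_4-e_1 & 1 & 2e_1+8e_4-e_2 & 0\\
5 & 2e_1+2e_3-e_2 & 0 & e_4 & -1\\
6 & 2e_1+5e_4-e_2 & 0 & &
\end{array}
\]
In List II, $c_0\in[-1,1]$ is a parameter, and rule 5 has no source. Within each list, distinct rules have distinct faces and distinct sets of targets.

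Define the constants
\[
a=\frac1{2d},\qquad B_n=100^{n+2},\qquad\Theta=B_3,\qquad M=10d(\Theta+B_d+1)+1.
\]
For a large number $K$ and one of the lists, let $\calU$ be the set of $p\in\calP_d$ that satisfy the following for every $\alpha\subset D$.

\begin{condition}
\begin{itemize}
\item[(b1)] $a<p_\alpha(-e_i)<(1+\frac1{8d})a$ for $i\in\alpha$.
\item[(b2)] If $\alpha=\beta_r$, then $1<p_\alpha(v_r)\exp(K\Theta\ip\bone{v_r}-Kc_r)<2$.
\item[(b3)] If $i\in\alpha$ and the jump $e_i$ is not covered by (b2), then $1<p_\alpha(e_i)\exp(K(\Theta+B_{|\alpha|}))<2$.
\item[(b4)] Every other nonzero jump has probability less than $e^{-KM}$.
\end{itemize}
\end{condition}

The set $\calU$ is open and nonempty. Hereafter, $K$ is sufficiently large depending only on $d$, and all $O(\cdot)$ terms are uniform in $p\in\calU$ and in $c_0$.

We use the coordinates $t\in\R^d$ defined by
\[
\theta=\theta(t)=K(\Theta\bone+t),
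\]
and we apply to $t$ the terminology introduced for $\theta$. Up to a factor between one and two, the weight of rule $r$ is $\exp(K(\ip t{v_r}+c_r))$, and the weight of a jump in (b3) is $\exp(K(t_i-B_{|\alpha|}))$.

An entry $t_i$ is \emph{high} if $|t_i|\le10^5$, and \emph{low} if $t_i=1-\Theta$, that is, if $\theta_i=K$. Rule $r$ is \emph{slack} at $t$ if $\ip t{v_r}+c_r\le-1$. In a rule with a source, every target coefficient lies between $2$ and $10$. Moreover,
\begin{equation}\label{eq:slack}
(\Theta+1)+2(1-\Theta)+10(B_2+1)+1\le-1.
\end{equation}
Hence such a rule is slack if one target entry is low, the other target entry (if there is one) is at most $B_2+1$, and the source entry is at least $-\Theta-1$.

At $t=-\bone$ all rules are slack. On every nonempty face, the weights then sum to at most $1-a+O(e^{-K})<1$. By the geometric drift criterion \cite{Meyn09}, every walk in $\calU$ is geometrically ergodic, and
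\begin{equation}\label{eq:base}
N(\theta(-\bone))<\infty.
\end{equation}
In particular, Condition \ref{cond:a} holds.

\subsection{Convergence parameters of the induced processes}

For nonempty $\alpha$, define an open set $V_\alpha\subset\R^\alpha$ and a compact subset $W_\alpha$ of it by
\begin{align*}
V_\alpha&=\Bigl\{\theta(\alpha);\ \sum_{i\in\alpha}e^{-\theta_i}<|\alpha|+\tfrac12,\ \ t_i<B_{|\alpha|}+1\text{ for }i\in\alpha\Bigr\},\\
W_\alpha&=\Bigl\{\theta(\alpha);\ \sum_{i\in\alpha}e^{-\theta_i}\le|\alpha|+\tfrac14,\ \ t_i\le B_{|\alpha|}\text{ for }i\in\alpha\Bigr\}.
\end{align*}

\begin{lemma}\label{le:analytic}
\begin{itemize}
\item[(i)] Every point of $V_\alpha$ is regular for $\alpha$, and $\Lambda_\alpha$ is jointly analytic in $(\theta(\alpha),p)$ on $V_\alpha\times\calU$.
\item[(ii)] If $\theta\in\bar\Gamma^\alpha$, then $\theta(\alpha)\in W_\alpha$.
\item[(iii)] If $1-\Theta\le t_i\le2\cdot10^5$ for all $i\in\alpha$, then
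\begin{equation}\label{eq:Lambda}
\Lambda_\alpha(\theta)=p_\alpha(0)+p_\alpha(v_r)e^{\ip\theta{v_r}}+E_\alpha(\theta).
\end{equation}
Here the middle term is present only if $\alpha=\beta_r$, and $E_\alpha$ is nonnegative, convex and $O(e^{-K})$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) On $V_\alpha$ we have $\theta_i>-\log(d+1)$, and so $t_i\ge-\Theta-1$. Extend $t$ outside $\alpha$ as follows. If $\alpha$ is the pair of targets of a rule, give the source of that rule the value $30B_2$. If $\alpha=\{1\}$, put $t_2=6B_1$ and give the source of rule 1 the value $30B_1$. Make all remaining entries low.

Every rule whose face strictly contains $\alpha$ is now slack. For the rule with target pair $\alpha$, and for rules 0 and 1 when $\alpha=\{1\}$, this follows by substitution. Each of the others has a low target, so (\ref{eq:slack}) applies. Every entry of $t$ is at most $B_{|\alpha|+1}-1$, and by the choice of $M$ the jumps in (b4) have total weight $O(e^{-K})$. Hence, on any face $\beta\supsetneq\alpha$, the weights sum to at most
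\[
1+\sum_{i\in\beta}p_\beta(-e_i)(e^{-\theta_i}-1)+O(e^{-K})
\le1+a\Bigl(1+\frac1{8d}\Bigr)\Bigl(|\alpha|+\frac12\Bigr)-a|\beta|+O(e^{-K}).
\]
This is at most $1-a/4$, which proves regularity.

In a small complex neighborhood of $(\theta(\alpha),p)$, the absolute row sums at $y\ne0$ remain below $1-a/8$. The series defining $\Lambda_\alpha$ converges uniformly there, and so $\Lambda_\alpha$ is analytic.

(ii) Keeping only one-step paths in the inequality $\Lambda_\alpha\le1$ gives $p_\alpha(e_i)e^{\theta_i}\le1$ for $i\in\alpha$, and
\[
a\sum_{i\in\alpha}e^{-\theta_i}\le1-p_\alpha(0)\le a\Bigl(|\alpha|+\frac18\Bigr)+O(e^{-K}).
\]
These imply the inequalities that define $W_\alpha$.

(iii) Use the extension from (i). The jumps in (b1) and (b3) have weight $O(e^{-K})$. Every other path counted in $E_\alpha$ starts with a jump from (b4), and the continuations of that jump up to the return to $y=0$ have total weight at most one. Convexity holds because $E_\alpha$ is a sum of exponentials with nonnegative coefficients.
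\end{proof}

\begin{lemma}\label{le:phi}
Let $r$ be a rule with source $i$. There is a convex analytic function $\varphi_r$ of the target entries, defined when they lie in $[-5000,5000]$, with the following properties.
\begin{itemize}
\item[(i)] For high $t_i$, $\Lambda_{\beta_r}-1$ has the sign of $\varphi_r-t_i$.
\item[(ii)] The function $\varphi_r$ differs from the affine function $\ip t{v_r+e_i}+c_r$ by $O(1/K)$ in the $C^1$ norm, and it depends continuously on $p$. At $t_i=\varphi_r$, the partial derivatives of $\Lambda_{\beta_r}$ have the signs of the entries of $v_r$.
\item[(iii)] If $t_i<\varphi_r$ and $t$ is divergent on $\beta_r$, then $t$ is divergent on $\beta_r\setminus\{i\}$. The same implication holds for every $t\in\R^d$ with $\ip t{v_r}+c_r\ge0$.
\end{itemize}
For rule 5 of List II, there is $c^*=1+O(1/K)$ such that $\Lambda_{\{4\}}-1$ has the sign of $t_4-c^*$ for high $t_4$.
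\end{lemma}
\begin{proof}
By (\ref{eq:Lambda}), $\Lambda_{\beta_r}>1$ when $\ip t{v_r}+c_r\ge0$, and $\Lambda_{\beta_r}<1$ when the rule is slack. Convexity in $t_i$ gives a unique crossing point $\varphi_r$, which proves (i). The same argument gives $c^*$.

At the crossing point, the middle term of (\ref{eq:Lambda}) is a number $w\in[a/2,1]$. Hence $\ip t{v_r}+c_r=O(1/K)$. Since $E_{\beta_r}$ is convex and $O(e^{-K})$ on a larger box, its gradient is $O(e^{-K})$ at high points. Thus
\[
\nabla_\theta\Lambda_{\beta_r}=wv_r+O(e^{-K}).
\]
The implicit function theorem now gives analyticity and (ii). The function $\varphi_r$ is convex because $\bar\Gamma^{\beta_r}$ is convex.

For $t_i$ slightly below $\varphi_r$, Lemma \ref{le:block} gives a block whose displacement has the signs of $v_r$. It remains a block when $t_i$ is decreased further. If $\ip t{v_r}+c_r\ge0$, then $(1,v_r)$ is itself a block. In both cases, Lemma \ref{le:lower}(ii) proves (iii).
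\end{proof}

\subsection{A recursion for the stationary distribution}

We compose the functions $\varphi_r$ into a map $F(t_1,t_2)=(t_1',t_2')$. For List I, put
\begin{equation}\label{eq:FI}
\begin{aligned}
&t_5=\varphi_1(t_1,t_2),\quad t_4=\varphi_2(t_2,t_5),\quad t_3=\varphi_3(t_4,t_5),\\
&t_1'=\varphi_4(t_3,t_4),\quad t_2'=\max\{\varphi_5(t_1',t_3),\,\varphi_6(t_1',t_4)\}.
\end{aligned}
\end{equation}
For List II, put
\begin{equation}\label{eq:FII}
t_3=\varphi_1(t_1,t_2),\quad t_4=\varphi_2(t_2,t_3),\quad t_1'=\varphi_3(t_3,t_4),\quad t_2'=\varphi_4(t_1',t_4),
\end{equation}
and define $\psi(t_1,t_2)=t_4-c^*$.

The domain of $F$ is $\Omega=(-10,10)^2$ for List I and $\Omega=(-32,32)^2$ for List II. On these squares, all arguments of the $\varphi_r$ lie in $(-5000,5000)$ and all values are high. Both components of $F$, and also $\psi$, are convex and strictly increasing in each variable.

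For $i\ne j$, let $N[t_i,t_j]$ denote $N(\theta(t))$ when all other entries of $t$ are low. Define two open subsets of $\R^2$:
\begin{align*}
\calG&=\{(t_1,t_2);\ N[s_1,s_2]<\infty\text{ for some }(s_1,s_2)>(t_1,t_2)\},\\
\calH&=\{(t_1,t_2);\ \text{some }(s_1,s_2)<(t_1,t_2)\text{ is divergent on }\{1,2\}\}.
\end{align*}

\begin{proposition}\label{pr:recursion}
Let $t=(t_1,t_2)\in\Omega$.
\begin{itemize}
\item[(i)] Assume $F(t)\in\calG$ and $t_2>\varphi_0(t_1)$. For List II, assume also $\psi(t)<0$. Then $t\in\calG$.
\item[(ii)] If $F(t)\in\calH$, then $t\in\calH$. For List II, $\psi(t)>0$ also implies $t\in\calH$.
\item[(iii)] The set $\calG$ contains $(-\infty,-1)^2$. For List I, the set $\calH$ contains $(0,\infty)^2$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Increase $t_1$ and $t_2$ slightly. Then choose each successive number in (\ref{eq:FI}) or (\ref{eq:FII}) slightly greater than the right-hand side that defines it. By continuity, we can keep $N[t_1',t_2']<\infty$, $t_2>\varphi_0(t_1)$ and, for List II, $t_4<c^*$.

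We apply Lemma \ref{le:upper} once for each row of the following table, from the bottom of the list to its top. In each row, the listed entries are high and all others are low. A primed entry occupies the coordinate given by its index.
\[
\begin{array}{c|l|c|l|l|l}
\text{List}&\text{high entries}&\alpha&\text{chosen rules}&\text{other rules}&\text{boundary terms}\\ \hline
\text{I}&t_1,t_2,t_5&\{1\}&0,1&4,5,6&N[t_2,t_5]\\
&t_2,t_4,t_5&\{2\}&2&0,1,5,6&N[t_4,t_5]\\
&t_3,t_4,t_5&\{5\}&3&1,2&N[t_3,t_4]\\
&t_1',t_3,t_4&\{3,4\}&4&3&N[t_1',t_3],\ N[t_1',t_4]\\
&t_1',t_2',t_3&\{3\}&5&3,4&N[t_1',t_2']\\
&t_1',t_2',t_4&\{4\}&6&2,3,4&N[t_1',t_2']\\ \hline
\text{II}&t_1,t_2,t_3&\{1\}&0,1&3,4&N[t_2,t_3]\\
&t_2,t_3,t_4&\{2\}&2&0,1,4&N[t_3,t_4]\\
&t_1',t_3,t_4&\{3\}&3&1,2&N[t_1',t_4]\\
&t_1',t_2',t_4&\{4\}&4,5&2,3&N[t_1',t_2']
\end{array}
\]
The fourth and fifth columns together list all rules whose face contains $\alpha$. For the chosen rules, $\Lambda_{\beta_r}<1$ by Lemma \ref{le:phi} and our strict inequalities. Each of the other rules has a low target, so it is slack and $\Lambda_{\beta_r}<1$ by (\ref{eq:Lambda}). On a face without a rule, (\ref{eq:Lambda}) again gives $\Lambda_\beta<1$. Regularity holds by Lemma \ref{le:analytic}.

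The sums $N_i$, $i\in\alpha$, are bounded by the terms in the last column. Each of these terms is either $N[t_1',t_2']$ or is bounded by the sum treated in a lower row. The top row therefore gives $N[t_1,t_2]<\infty$.

(ii) Decrease $t_1$ and $t_2$ slightly, and choose each successive number slightly smaller than the right-hand side that defines it. We can keep $(t_1',t_2')$ divergent on $\{1,2\}$.

For List I, at least one of $t_2'<\varphi_5(t_1',t_3)$ and $t_2'<\varphi_6(t_1',t_4)$ holds. Apply Lemma \ref{le:phi}(iii) with that rule, and then with rules $4,3,2,1$. The divergence passes along the faces
\[
\{1,2\}\to\{1,3\}\text{ or }\{1,4\}\to\{3,4\}\to\{4,5\}\to\{2,5\}\to\{1,2\},
\]
and it ends at $(t_1,t_2)$. For List II, use rules $4,3,2,1$ in the same way.

If $\psi(t)>0$, we can instead keep $t_4>c^*$. Then $t_4$ is divergent on $\{4\}$ by Lemmas \ref{le:block} and \ref{le:lower}(i). Rules $2$ and $1$ carry this divergence to $(t_1,t_2)$.

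(iii) The first statement follows from (\ref{eq:base}). For the second, let $F^0$ be the map (\ref{eq:FI}) with each $\varphi_r$ replaced by its affine approximation. It is defined on all of $\R^2$. By the last part of Lemma \ref{le:phi}(iii), a point $s$ is divergent on $\{1,2\}$ whenever $F^0(s)$ is. If $s>0$, both entries of $(F^0)^n(s)$ tend to infinity. By (\ref{eq:harnack}), every sufficiently large point is divergent. Hence so is $s$.
\end{proof}

Rule 0 carries this information from the face $\{1,2\}$ to the first axis. Put $\sigma=p_{\{1,2\}}(v_0)$. A \emph{$\sigma$-segment} is an open line segment in $\calP_d$ along which only $\sigma$ and $p_{\{1,2\}}(0)$ vary, with constant sum. For $r\ge1$, the $\beta_r$-saturated walk never uses $p_{\{1,2\}}$. Hence $F$ and $\psi$ do not change along a $\sigma$-segment.

\begin{lemma}\label{le:readout}
Let $z\in\Omega$ satisfy $z_2=\varphi_0(z_1)$. Assume that, in a neighborhood of $z$, every $t>z$ lies in $\calH$, and every $t<z$ with $t_2>\varphi_0(t_1)$ lies in $\calG$. Then the walk has decay rate $\tau=K(\Theta+z_1)$.

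Assume further that this holds along a $\sigma$-segment, with $z$ on a fixed curve $t_2=\gamma(t_1)$, where $\gamma$ is continuous and has negative one-sided derivatives. Then $\tau$ is continuous and strictly decreasing in $\sigma$, and it has one-sided derivatives. It has a corner exactly when $\gamma$ has a corner at $z_1$.
\end{lemma}
\begin{proof}
The function $\varphi_0$ is strictly increasing. For $t_1$ slightly below $z_1$, take $t_2\in(\varphi_0(t_1),z_2)$. Then $N[t_1,t_2]<\infty$, which bounds the tail of the first marginal. For $t_1$ slightly above $z_1$, take $t_2\in(z_2,\varphi_0(t_1))$. Then $t$ is divergent on $\{1,2\}$, and hence on $\{1\}$ by Lemma \ref{le:phi}(iii). Together with (\ref{eq:harnack}), these two bounds give the decay rate.

Along the segment, we have $\Lambda_{\{1,2\}}(\theta)=\Lambda^0(\theta)+\sigma(e^{\ip\theta{v_0}}-1)$, where $\Lambda^0$ does not depend on $\sigma$. On $\Omega$, $\ip\theta{v_0}>0$. Thus $\sigma=\Pi(z_1,\gamma(z_1))$ for the analytic function
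\[
\Pi(t)=\frac{1-\Lambda^0(\theta(t))}{e^{\ip{\theta(t)}{v_0}}-1}.
\]
At $z$, the gradient of $\Pi$ is a negative multiple of the gradient of $\Lambda_{\{1,2\}}$. By Lemma \ref{le:phi}(ii), $\partial_1\Pi<0<\partial_2\Pi$. The one-sided derivatives of $\sigma$ with respect to $z_1$ are $\partial_1\Pi+\gamma'_\pm\,\partial_2\Pi$. They are negative, and they differ exactly when $\gamma'_-\ne\gamma'_+$. Finally, $z_1$ is continuous in $\sigma$, because it is the unique zero of the strictly decreasing function $\gamma-\varphi_0$.
\end{proof}

\section{Asymptotic decay rates}\label{sec:rates}

\subsection{Dense corners in dimension five and higher}

In this subsection we use List I. The affine approximations in (\ref{eq:FI}) give
\[
t_4=21t_1+11t_2,\qquad t_3=56t_1+26t_2,\qquad t_1'=322t_1+162t_2+1,
\]
and $t_2'=2t_1'+\max\{2t_3,5t_4\}$. Introduce the coordinates
\[
u=t_1,\qquad\delta=7t_1-3t_2.
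\]
Since $2t_3-5t_4=\delta$, we obtain
\begin{equation}\label{eq:skew}
F^0(u,\delta)=\bigl(700u-54\delta+1,\ \min\{1+\delta,\,1-2\delta\}\bigr).
\end{equation}

Write $F=(F_u,F_\delta)$ in these coordinates. Let $I=[-6,3]$, and let $Q\subset\Omega$ be the set where $|u|\le2$ and $\delta\in I$. On $Q$, the function $F_u$ is analytic and $F_\delta$ is the minimum of two analytic functions. Each of these three functions is within $O(1/K)$, in the $C^1$ norm, of its counterpart in (\ref{eq:skew}). In particular,
\begin{equation}\label{eq:range}
-5.1\le F_\delta\le1.1\quad\text{on }Q.
\end{equation}

\begin{lemma}\label{le:graph}
There is a concave function $U:I\to[-\frac12,\frac12]$, with difference quotients in $[\frac1{14},\frac1{12}]$ and depending continuously on $p$, that has the following properties.
\begin{itemize}
\item[(i)] Let $\rho=u-U(\delta)$. On $Q$, $\rho\circ F$ has the sign of $\rho$, and $|\rho\circ F|\ge699|\rho|$.
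\item[(ii)] The corners of $U$ are dense in $I$.
\end{itemize}
\end{lemma}
\begin{proof}
We use the graph transform. Let $\mathcal L$ be the set of concave functions with the stated range and difference quotients. It is nonempty and complete in the uniform norm. For $U\in\mathcal L$ and $\delta\in I$, the function
\begin{equation}\label{eq:transform}
u\mapsto F_u(u,\delta)-U(F_\delta(u,\delta))
\end{equation}
has difference quotients at least $699$ on $[-2,2]$. It has a unique zero $\tilde U(\delta)$, and $|\tilde U|\le325.5/700+O(1/K)<\frac12$. Subtracting the equations for two values of $\delta$ shows that every difference quotient of $\tilde U$ has the form
\begin{equation}\label{eq:slope}
\frac{54+ms}{700}+O(1/K),\qquad m\in[\tfrac1{14},\tfrac1{12}],\quad s\in[-2,1].
\end{equation}
These numbers lie in $[\frac1{14},\frac1{12}]$.

To check concavity, extend $U$ to a concave function on $\R$ with the same bounds on its slopes. The function $t_1-U(7t_1-3t_2)$ is convex and strictly increasing in $t_1$ and in $t_2$. Its composition with $F$ is therefore convex. The subset of $Q$ where this composition is nonpositive is $\{u\le\tilde U(\delta)\}$, so $\tilde U$ is concave.

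Thus $U\mapsto\tilde U$ maps $\mathcal L$ into itself, and it is a contraction with ratio at most $1/699$. Let $U$ be its fixed point. It depends continuously on $p$, and (i) follows from the bound on the slope of (\ref{eq:transform}).

By (i), $F$ maps the graph of $U$ into itself. Let $S(\delta)=F_\delta(U(\delta),\delta)$. Along the graph, the difference between the two branches of $F_\delta$ is strictly monotone, and it vanishes at a single point $\delta^*=O(1/K)$. The difference quotients of $S$ are $1+O(1/K)$ to the left of $\delta^*$ and $-2+O(1/K)$ to the right. In (\ref{eq:slope}), we can accordingly take $s=1$ on the left and $s=-2$ on the right. Hence
\[
U'_-(\delta^*)-U'_+(\delta^*)\ge\frac3{14\cdot700}-O(1/K)>0.
\]

Let $\delta\ne\delta^*$ be an interior point of $I$. Near $(U(\delta),\delta)$, the map $F$ is a local diffeomorphism, since its Jacobian determinant is close to $700$ or $-1400$. It maps a piece of the graph around $\delta$ onto a piece of the graph around $S(\delta)$. Hence, if $U$ has a corner at $S(\delta)$, it also has one at $\delta$. By induction, $U$ has a corner at every interior point whose orbit under $S$ meets $\delta^*$.

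Suppose that an open interval $J\subset I$ contains no such point. Then each $S^n(J)$ is an interval lying on one side of $\delta^*$. On the left side, $S$ adds $1+O(1/K)$ to its argument. At most seven consecutive iterates can therefore lie on the left, and among any eight at least one lies on the right. Over eight steps, the length of the interval is multiplied by at least $2-O(1/K)>1$. This contradicts $S^n(J)\subset I$ and proves (ii).
\end{proof}

\begin{theorem}\label{th:five}
Let $d\ge5$, and let $\calU\subset\calP_d$ be the open set defined by List I with $K$ sufficiently large. Every walk $p\in\calU$ is geometrically ergodic and has a decay rate $\tau(p)$. Furthermore:
\begin{itemize}
\item[(i)] The function $\tau$ is continuous on $\calU$, and its corners are dense on every $\sigma$-segment in $\calU$. In particular, there is no nonempty open subset of $\calU$ on which $\tau$ is differentiable.
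\item[(ii)] For every $p\in\calU$, the boundary of the set $\{(\theta_1,\theta_2);\ \sum_x\nu(x)e^{\theta_1x_1+\theta_2x_2}<\infty\}$ contains an arc on which corners are dense.
\end{itemize}
\end{theorem}
\begin{proof}
We first show that, for $t\in Q$,
\begin{equation}\label{eq:sides}
\rho(t)>0\ \Rightarrow\ t\in\calH,\qquad\quad \rho(t)<0\text{ and }t_2>\varphi_0(t_1)\ \Rightarrow\ t\in\calG.
\end{equation}
If $\rho(t)\ne0$, the orbit of $t$ leaves $Q$ by Lemma \ref{le:graph}(i). By (\ref{eq:range}), the first point outside $Q$ still has $\delta\in I$.

If $\rho(t)>0$, this point has $u>2$. Since $t_2=(7u-\delta)/3$, it lies in $(0,\infty)^2\subset\calH$. Applying Proposition \ref{pr:recursion}(ii) backward along the orbit gives $t\in\calH$.

If $\rho(t)<0$, this point has $u<-2$, so it lies in $(-\infty,-1)^2\subset\calG$. On $Q$ we have
\begin{equation}\label{eq:read}
t_2-\varphi_0(t_1)=\tfrac13(3-\delta-2u)+O(1/K).
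\end{equation}
At each iterate in $Q$ after $t$ itself, $\delta\le1.1$ and $u<\frac12$, so (\ref{eq:read}) is positive. Applying Proposition \ref{pr:recursion}(i) backward gives $t\in\calG$. This proves (\ref{eq:sides}).

Along the graph of $U$, the entry $t_1=U(\delta)$ increases and the entry $t_2=(7U(\delta)-\delta)/3$ decreases. The graph is therefore a curve $t_2=\gamma(t_1)$, where $\gamma$ has negative one-sided derivatives and dense corners. Expression (\ref{eq:read}) is strictly decreasing along this curve. It is positive for $\delta\le1$. It is negative at $\delta=3$, because $U(3)\ge160.5/700-O(1/K)$. Let $z$ be its unique zero.

Since $\rho$ is strictly increasing in $t_1$ and in $t_2$, (\ref{eq:sides}) gives the hypotheses of Lemma \ref{le:readout} at $z$. Hence $\tau=K(\Theta+z_1)$, and this is continuous in $p$. Along a $\sigma$-segment, $\gamma$ is fixed and $z_1$ runs through an interval. Statement (i) now follows from Lemma \ref{le:readout}.

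For (ii), take the part of the graph with $-5\le\delta\le1$. Near this arc, (\ref{eq:read}) is positive. By (\ref{eq:sides}), the series converges at the points just below the arc and diverges at the points just above it.
\end{proof}

\subsection{Infinitely many corners in dimension four}

List II has only one route around its cycle. Corners arise instead from a competition between different numbers of turns, starting from the fourth axis.

\begin{theorem}\label{th:four}
There is a $\sigma$-segment in $\calP_4$ on which every walk is geometrically ergodic and has a decay rate $\tau$, and on which $\tau$ has infinitely many corners.
\end{theorem}
\begin{proof}
Use List II. Fix all probabilities except $\sigma$ and $p_{\{1,2\}}(0)$, and put $\sigma=\frac32\exp(-K(4\Theta-c_0))$ with $|c_0|\le1$. The linear approximation of $F$ is
\[
(t_1,t_2)\mapsto(96t_1+40t_2,\ 320t_1+176t_2).
\]
It has eigenvalues $256$ and $16$, with eigenvectors $(1,4)$ and $(-1,2)$. Hence $F$ has a fixed point $t^*=O(1/K)$.

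Write $t=t^*+u(1,4)+\delta(-1,2)$, and let $Q=\{|u|,|\delta|\le5\}\subset\Omega$. On $Q$, up to errors that are $O(1/K)$ in the $C^1$ norm,
\begin{equation}\label{eq:four}
F(u,\delta)=(256u,16\delta),\qquad\psi=64u+8\delta-1,\qquad t_2-\varphi_0(t_1)=7\delta-u-c_0.
\end{equation}
The inverse $F^{-1}$ is an analytic contraction of $Q$ into itself. It maps a curve with slope $du/d\delta=m\in[-1,1]$ to a curve with slope $m/16+O(1/K)$, and it preserves the order of the $\delta$-coordinates along that curve.

We construct an invariant curve. The curve $\psi=0$ has slope $-\frac18+O(1/K)$. Its part with $\frac18\le\delta\le\frac14$ is mapped into $Q$. Along this part, $\psi\circ F=255-1920\delta+O(1/K)$ in the $C^1$ norm. Let $b_1$ be the point where $\psi\circ F$ vanishes, and let $b_0=F(b_1)$. Both points lie on $\psi=0$, and their $\delta$-coordinates are close to $17/128$ and $17/8$.

Let $\gamma_0$ be the arc of $\psi=0$ between $b_1$ and $b_0$. Put $\gamma_n=F^{-n}(\gamma_0)$ and $b_n=F^{-n}(b_0)$, so that $\gamma_n$ joins $b_{n+1}$ to $b_n$. For $n\ge1$, the slopes of $\gamma_n$ are at most $1/100$ in absolute value. The union $\gamma$ of these arcs is thus a graph over an interval $0<\delta\le\delta(b_0)$, and it tends to $t^*$ as $\delta\to0$.

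The curve $\gamma$ has a corner at $b_1$, and hence at every $b_n$ with $n\ge1$. In the coordinates $(t_1,t_2)$, it has negative one-sided slopes. The function $\psi$ increases with $\delta$ along $\gamma$ up to $b_1$, so $\psi\le0$ on $\gamma$.

By (\ref{eq:four}), $t_2-\varphi_0(t_1)$ is strictly increasing in $\delta$ along $\gamma$. It is continuous and strictly decreasing in $\sigma$, because $\Lambda_{\{1,2\}}$ is strictly increasing in $\sigma$. It vanishes at $t^*$ for one value $\sigma^*$, which corresponds to $c_0=O(1/K)$. Hence, for $\sigma$ in some interval $(\sigma^*,\sigma^{**})$, it has a unique zero $z=z(\sigma)$ on $\gamma$, and $z\to t^*$ as $\sigma\downarrow\sigma^*$.

We check the hypotheses of Lemma \ref{le:readout} at $z$. Let $z\in\gamma_n$ and $w=F^n(z)\in\gamma_0$. If $t>z$ is close to $z$, then $\psi(F^n(t))>0$. Hence $t\in\calH$ by Proposition \ref{pr:recursion}(ii).

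For the other side, consider any point of $Q$ with $\psi\le0$ and $\delta\ge\frac14$. By (\ref{eq:four}), its image satisfies
\[
t_1'\le4-48\delta+O(1/K)<-1,\qquad t_2'\le16-96\delta+O(1/K)<-1,
\]
so the image lies in $\calG$. If $\delta(w)\ge\frac14$, this applies to $w$. Otherwise it applies to $F(w)$, which lies in $Q$ and has $\psi\le0$ and $\delta\ge2$.

The orbit of $z$ thus reaches $\calG$ after finitely many steps, with $\psi\le0$ at all earlier points. At each of these earlier points other than $z$, we have $t_2>\varphi_0(t_1)$. For the points on $\gamma$, this holds because their $\delta$-coordinates exceed that of $z$. For $F(w)$, it follows from (\ref{eq:four}). If $t<z$ is close to $z$ and $t_2>\varphi_0(t_1)$, Proposition \ref{pr:recursion}(i) therefore applies backward along the orbit of $t$. This gives $t\in\calG$.

By Lemma \ref{le:readout}, the decay rate exists on $(\sigma^*,\sigma^{**})$, and it has a corner whenever $z(\sigma)=b_n$. This happens for every sufficiently large $n$.
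\end{proof}

\subsection{Finite formulas}\label{sec:formula}

A \emph{finite formula} in dimension $d$ is a first-order formula over the real numbers, with one free variable, that is built from the following ingredients:
\begin{itemize}
\item real constants, addition, multiplication, order and the exponential function;
\item restrictions to compact boxes of functions that are analytic near those boxes;
\item the transition probabilities $p_\alpha(v)$;
\item the relations $\theta\in\bar\Gamma^\alpha$, for nonempty $\alpha\subset D$.
\end{itemize}
It is \emph{correct} at $p$ if the decay rate of $p$ is the only real number that satisfies it.

The definition allows any fixed finite combination of intersections, projections, convex hulls, suprema, infima and case distinctions. It also allows Perron roots of finite matrices and extremal solutions of finite systems of equations. In particular, (\ref{eq:conj}) and the bounds of \cite{Ozawa16} are finite formulas.

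We use two known facts. First, the real field with the exponential function and all restricted analytic functions, denoted by $\R_{\rm an,exp}$, is o-minimal \cite{Dries94}. This means that every definable subset of $\R$ is a finite union of points and intervals. Second, in an o-minimal expansion of the real field, the domain of a definable function is a finite union of cells on each of which the function is $C^1$ \cite[Chapter 7]{Dries98}. Each cell is either open or nowhere dense, and the cells in $\R$ are points and open intervals.

\begin{theorem}\label{th:formula}
For every $d\ge4$, no finite formula is correct at all geometrically ergodic walks in $\calP_d$ that have a decay rate. For $d\ge5$, each finite formula is correct only on a nowhere dense subset of the open set $\calU$ of Theorem \ref{th:five}. In particular, Conjecture 4.1 of \cite{Ozawa16} is false in every dimension $d\ge4$.
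\end{theorem}
\begin{proof}
Let $p$ range over a compact box in $\calU$, or over the closure of the segment in Theorem \ref{th:four}. By Lemma \ref{le:analytic}, $\theta\in\bar\Gamma^\alpha$ holds exactly when $\theta(\alpha)\in W_\alpha$ and $\Lambda_\alpha(\theta)\le1$. The function $\Lambda_\alpha$ is analytic near the relevant compact set of pairs $(\theta(\alpha),p)$. Covering this set by finitely many boxes, we see that the relation $\theta\in\bar\Gamma^\alpha$ is definable in $\R_{\rm an,exp}$, jointly in $\theta$ and $p$. A finite formula therefore determines a definable function $f(p)$ on the set of $p$ where it has exactly one solution.

For $d=4$, the restriction of $f$ to the segment has only finitely many corners. By Theorem \ref{th:four}, it cannot equal $\tau$.

For $d\ge5$, suppose that the formula is correct on a dense subset of some open box. Then $f$ is defined and $C^1$ on a smaller open box. Since $\tau$ is continuous, $\tau=f$ on that box, which contradicts Theorem \ref{th:five}(i).

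The last statement follows from Remark \ref{rm:qbd}.
\end{proof}

\subsection{A transcendental decay ratio in dimension three}

Consider the following nearest-neighbor walk on $\Z_+^3$. All probabilities are given in units of $1/16$, and the remaining probability is that of staying put.
\begin{itemize}
\item The jump $e_1$ has probability $2$ if $x_2=x_3=0$, and probability $1$ otherwise. The jump $-e_1$ has probability $8$ if $x_1>0$.
\item Let $i\in\{2,3\}$ and $x_1>0$. If $x_i>0$, each of $\pm e_i$ has probability $1$. If $x_i=0$, the jump $e_i$ has probability $2$.
\item Let $i\in\{2,3\}$ and $x_1=0$. The jump $e_i$ has probability $1$, and the jump $-e_i$ has probability $5$ if $x_i>0$.
\end{itemize}
Outside the origin, the mean increment of $x_1+x_2+x_3$ is at most $-1/8$. Hence Condition \ref{cond:a} holds.

Let $\mathbf K(k)$ be the complete elliptic integral of the first kind with modulus $k$. By a theorem of Schneider \cite{Schneider37}, $\mathbf K(k)/\pi$ is transcendental for every algebraic $k\in(0,1)$.

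\begin{theorem}\label{th:three}
This walk has decay rate $\tau=\log z^*$, where $z^*$ is the unique solution in $(1,8)$ of
\begin{equation}\label{eq:three}
\frac{2(z-1)}{\pi(s+4)}\,\mathbf K\Bigl(\frac4{s+4}\Bigr)=1,\qquad s=\frac{(z-1)(8-z)}z.
\end{equation}
The decay ratio $e^{-\tau}$ is transcendental.
\end{theorem}
\begin{proof}
Let $\theta=(\log z,0,0)$ with $1<z<8$, so that $s>0$. Let $L$ be the generator of the continuous-time simple random walk on $\Z^2$, with rate one in each direction, folded onto $\Z_+^2$. Let $\Pi_0$ be the projection onto the origin. Then
\[
A_{\{1\}}(\theta)=\mathrm{Id}+\tfrac1{16}\bigl(L-s\,\mathrm{Id}+(z-1)\Pi_0\bigr).
\]
The resolvent of $L$ at the origin is the classical Green function of the square lattice,
\[
G(s)=\frac2{\pi(s+4)}\,\mathbf K\Bigl(\frac4{s+4}\Bigr).
\]
The matrix $\mathrm{Id}+(L-s\,\mathrm{Id})/16$ has Green function $16G(s)$ at the origin, and hence first-return weight $1-1/(16G(s))$. The remaining term only adds a loop at the origin. Therefore
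\[
\Lambda_{\{1\}}(\theta)=1+\frac1{16}\Bigl(z-1-\frac1{G(s)}\Bigr).
\]
As $s\downarrow0$, $G(s)$ diverges logarithmically. Thus $\Lambda_{\{1\}}<1$ for $z$ near $1$, and $\Lambda_{\{1\}}>1$ for $z$ near $8$. By convexity in $\log z$, there is exactly one crossing point $z^*$, and it solves (\ref{eq:three}).

Let $z<z^*$. On every face that strictly contains $\{1\}$, the weights sum to $1-s/16<1$. Hence Lemma \ref{le:upper} applies with $\alpha=\{1\}$. Since $N_1(\theta)\le1$, it gives $N(\theta)<\infty$. For $z>z^*$, Lemmas \ref{le:block} and \ref{le:lower}(i) show that $\theta$ is divergent on $\{1\}$. Thus $\tau=\log z^*$.

If $z^*$ were algebraic, then $k=4/(s+4)$ would be algebraic, and by (\ref{eq:three}) so would $\mathbf K(k)/\pi$. This contradicts Schneider's theorem.
\end{proof}

\section{Concluding remark}\label{sec:conclusion}

In our examples the decay rate is still determined by the sets $\bar\Gamma^\alpha$, as \cite{Ozawa16} anticipated, because the functions $\varphi_r$ describe pieces of their boundaries. It can also be approximated quickly in the case of Theorem \ref{th:five}, since the graph transform is a contraction. What fails from dimension four on is the existence of one finite expression that is valid for all parameters.

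We have not settled two cases. Theorem \ref{th:three} excludes an algebraic formula for $e^{-\tau}$ with rational coefficients in dimension three, but it does not exclude a finite formula in the sets $\bar\Gamma^\alpha$. In dimension four, we have obtained infinitely many corners, and we do not know whether they can be dense.

\end{document}
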